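# The Precision of Attack-Resilient Pulse-Based Synchronization in Locally Dense Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Several mechanisms synchronize pulse-coupled oscillators despite stealthy Byzantine attackers. We study how precisely this can be done over many hops, with period $T$, delays in $[\Delta,\Delta+u]$ and clock drift $\rho$. For locally dense geometric networks of diameter $D$, we give a deterministic mechanism that uses one anonymous pulse per period and tolerates a small constant fraction of attackers in every neighborhood. When delays and drift are small enough, the initial phases may fill almost a half circle. We also prove a lower bound for mechanisms, deterministic or randomized, that are identical at all oscillators and fire at intervals between $T/2$ and $2T$. It holds on rings of large degree, with attackers that can address receivers individually. For $u\ge32\sqrt\rho\,T$ and $D\ge\rho^{-2}$, and as long as the upper bound stays below the latency $\Delta\le T/4$, the optimal error between neighbors at a fixed density parameter is $uD^{\Theta(1/\log(1/\rho))}$. Attackers therefore turn the known logarithmic dependence on the diameter into a power law.

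***Index Terms*—** Pulse-coupled oscillators, multi-hop networks, stealthy Byzantine attacks, gradient clock synchronization.

## I. INTRODUCTION

Pulse-coupled oscillators (PCOs) [1] keep common time with signals that carry neither data nor a sender address. This makes them hard to defend, since a receiver cannot tell a neighbor's pulse from a forged one. Wang and Wang [2] showed that counting pulses can defeat stealthy Byzantine attackers, which fire too rarely to be detected. Their cut-off mechanism synchronizes $N$ oscillators from a half circle of initial phases when all degrees exceed $N/2$. Later work allowed arbitrary initial phases in dense networks [3] and replaced the degree condition by graph robustness [4], [5]. These guarantees assume instantaneous pulses. Delays are examined by simulation in [2], and for all-to-all networks in [6].

However, a deployed sensor network is many hops wide, its delays are uncertain, and its clocks drift. Distant nodes can then differ by order $uD$ even without attackers [7], so the phases need not stay in any half circle. What can be kept small is the error between neighbors. Without attackers, this is the gradient synchronization problem of Fan and Lynch [8], and the optimal error is logarithmic in $D$ [9]. Bund, Lenzen and Rosenbaum [10] retained the logarithm under Byzantine faults, in networks built from cliques whose nodes know the sender and the cluster of each pulse. Lenzen and Srinivas [11] retained it on a layered grid with distinguishable links and sparse random faults. Neither result applies to anonymous pulses.

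This paper treats anonymous pulses in geometric networks. Roughly, the density assumption asks that every ball of radius $\gamma$ times the radio range hold more legitimate oscillators than the number of attack pulses a receiver hears per period. The contributions are as follows.

1. We give a mechanism whose eventual neighbor error is $O\big(u\sum_{s=1}^n(1-2\gamma)^{-2s}\big)$, where $n$ is a logarithm of $D$ to a base proportional to $u/(\rho T)$. This error, the latency and the initial spread must together fit in half a period (Theorem 1).
2. We give a stealthy attack that forces a neighbor error $\frac u4\sum_{s=1}^n(1+\gamma/60)^s$, with $n$ about $\log_{2/\rho}D$, provided this is at most $\Delta/4$. It works on rings of large degree and addresses receivers individually. It applies to all identical oscillators with firing intervals in $[T/2,2T]$, and succeeds with probability at least $1/3$ against randomized ones (Theorem 2).
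3. In the regime stated in the abstract, the bounds have the same form $u(e^{\Theta(\gamma\nu)}-1)/\gamma$, where $\nu=\log_{1/\rho}D$ (Corollary 1). The constants in the two exponents differ.

Several ingredients come from earlier work. Discarding extreme readings is classical [12]. Comparing the leading and trailing neighbors on a ladder of thresholds is the idea of [9], and [11] has a discrete version tied to a median. Building up error on nested intervals comes from [8], [9].

The new difficulty is that anonymous attack pulses shift the ranks of legitimate pulses. A phase gradient can therefore be measured only up to a constant *factor*. Our mechanism answers this with a geometric ladder and an analysis that needs no predefined clusters. Our attack exploits it by making different gradients sound exactly alike.

Sec. II presents the model and the mechanism. Sec. III describes the phase evolution, and Sec. IV proves the upper bound. Sec. V constructs the attack, and Sec. VI compares the two bounds.

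## II. A NEW PULSE-BASED SYNCHRONIZATION MECHANISM

Finitely many legitimate oscillators are placed in a metric space $(\Omega,d)$ of diameter at most $D$, in which any two points are joined by a shortest path. Two distinct legitimate oscillators are *neighbors* if their distance is at most $1$. Let $B(y,a)$ be the set of legitimate oscillators within distance $a$ of the point $y$. Let $\kappa$ be such that every ball of radius $1$ is covered by $\kappa$ balls of radius $1/2$. One can take $\kappa=2$ on a circle and $\kappa=7$ in a convex planar region.

*Definition 1:* Let $0<\gamma\le1/4$ and let $f\ge0$ be an integer. The network is *$(\gamma,f)$-dense* if, for all $y\in\Omega$,
$$|B(y,\gamma)|\ge f+1,\qquad |B(y,1/2)|\ge(\kappa+2)f+3 .$$

For example, divide a square of any size into cells of diameter at most $1/4$. If each cell holds at least $9f+3$ legitimate oscillators, the network is $(1/4,f)$-dense. In an evenly populated region, $f$ can thus be a constant fraction of the degree.

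Clocks, delays and attacks are arbitrary within the following limits.

- An interval of length $x$ on a local clock lasts between $x$ and $(1+\rho)x$ seconds.
- A legitimate pulse reaches each neighbor after a delay in $[\Delta,\Delta+u]$, which may vary with the link and the pulse. Simultaneous pulses are counted separately, as in [2].
- Each oscillator receives at most $f$ attack pulses in any interval of local length $T$. Attackers may collude, observe all past firings, and send different pulses to different receivers.

The stealthy attackers of [2] separate their pulses by more than $T/2$. If $\rho T+u<T/2$, then $M$ of them per neighborhood are covered by $f=3M$. The total number of attackers is unrestricted.

*Definition 2:* The *neighbor error* at a firing of oscillator $i$ is the maximum, over its neighbors $j$, of the time to the nearest firing of $j$.

For an integer $n\ge1$, put $\theta=1-2\gamma$, $K=(\kappa+1)f+1$, $b_0=0$, and
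$$b_s=\frac{b_{s-1}+4u}{\theta^2},\qquad c_s=\theta b_s\qquad(1\le s\le n).$$
Also put
$$b=b_n=4u\sum_{s=1}^n(1-2\gamma)^{-2s},\qquad c_{n+1}=20b. \tag{1}$$

---
**Mechanism 1**

1. The phase of each oscillator grows from $0$ to $2\pi$ in $T$ local seconds. At $2\pi$ the oscillator fires and resets. Before its first firing, it listens for at least $T$ local seconds.
2. The *window* of a firing at local time $\sigma$ is $(\sigma+\Delta-T/2,\ \sigma+\Delta+T/2]$. A pulse received in the window at local time $\sigma'$ has *lead* $\sigma+\Delta-\sigma'$. Let $H$ be the $(f+1)$th largest lead, $L$ the $(f+1)$th smallest, and $G$ the $K$th largest.
3. At the end of the window the phase jumps by $2\pi J/T$, so that the next firing is at $\sigma+T-J$, where
$$J=\max\Big\{\min\{0,G+u\},\ \max_{1\le s\le n+1}\min\{H-b_{s-1},\,L+c_s\}\Big\}. \tag{2}$$
If the window holds fewer than $K$ pulses, or if (2) gives $J\ge T/2-\Delta$, the default $J=0$ is used.

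---

*Remark 1:* Rung $s$ of (2) moves an oscillator toward its leading neighbors, but never more than $c_s$ past its trailing ones. The first term pulls back an oscillator that is ahead with too little company. The mechanism uses no identities, positions or knowledge of $N$. The size of the network enters only through $n$.

## III. PHASE EVOLUTION UNDER ATTACKS

In Secs. III and IV the network is $(\gamma,f)$-dense, $\Delta<T/2$ and $20b+\Delta\le T$. Note that $b\ge4u$. Let $t_i(k)$, $k\ge0$, be the firing times of oscillator $i$, and define
$$\eta=2\rho T,\qquad x_i(k)=k(T+\eta)-t_i(k).$$
A larger $x_i$ means an earlier firing. Round $k$ is *regular* if every round-$k$ window contains the round-$k$ pulse of each neighbor and no other legitimate pulse, and no oscillator uses the default.

**Lemma 1.** *Let $W+\Delta+u+\eta<T/2$. If $|x_i(m)-x_j(m)|\le W$ whenever $d(i,j)\le2$ and $m\le k$, then rounds $0,\dots,k$ are regular.*

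*Proof:* In real time, the round-$m$ window of $i$ contains $t_i(m)+\Delta+(-T/2,T/2]$ and exceeds it by at most $\eta$ at either end. So it contains the round-$m$ pulses of all neighbors.

Suppose that no round-$m$ window contains a legitimate pulse of an earlier round, as is true for $m=0$. At any oscillator $j$, formula (2) gives $J\le\max\{0,H\}$, and one of the $f+1$ largest leads is legitimate. Hence $t_j(m+1)\ge T+\min_{d(l,j)\le1}t_l(m)$, which also holds under the default. For neighbors $i,j$ it follows that
$$t_j(m+1)\ge t_i(m)+T-W>t_i(m)+T/2+u+\eta .$$
Thus later pulses miss the round-$m$ windows, and pulses of rounds up to $m$ miss the round-$(m+1)$ windows.

Finally, every oscillator has at least $K$ neighbors, and every legitimate lead is at most $W+\eta<T/2-\Delta$. So the default is not used. Induction on $m$ completes the proof. ∎

Give a pulse that arrives in a round-$k$ window at real time $t$ the *value* $k(T+\eta)+\Delta-t$. Let $H_i$, $L_i$ and $G_i$ be the $(f+1)$th largest, $(f+1)$th smallest and $K$th largest values at oscillator $i$.

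**Lemma 2.** *In a regular round $k$, there is $e_i\in[0,\eta]$ such that*
$$x_i(k+1)=\max\Big\{\min\{x_i(k),G_i+u\},\ \max_s\min\{H_i-b_{s-1},L_i+c_s\}\Big\}+e_i. \tag{3}$$

*Proof:* By (2), the local time $\sigma+T-J$ is built by minima and maxima from terms of one form: the local time of a firing or an arrival, plus a constant wait in $[0,2T]$. Conversion to real time is increasing, so it commutes with minima and maxima. It lengthens each wait by an amount in $[0,\eta]$. Substituting the definitions gives (3). ∎

In a regular round, the pulse of neighbor $j$ has a value in $[x_j-u,x_j]$, and at most $f$ other values are present. This gives three facts.

- **(F1)** $H_i$ is at most the largest $x_j$ of a neighbor. If $f+1$ neighbors have $x_j\ge\ell$, then $H_i\ge\ell-u$.
- **(F2)** $L_i+u$ is at least the smallest $x_j$ of a neighbor. At most $f$ neighbors have $x_j<L_i$.
- **(F3)** At least $\kappa f+1$ neighbors have $x_j\ge G_i$. If $K$ neighbors have $x_j\ge\ell$, then $G_i+u\ge\ell$.

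In particular,
$$\min_jx_j(k)\le x_i(k+1)\le\max_{d(i,j)\le1}x_j(k)+\eta. \tag{4}$$
We also need one geometric fact.

- **(F4)** If $1/2\le a\le1-\gamma$ and $d(i,y)\ge a$, then $i$ has $f+1$ neighbors within distance $d(i,y)-a+\gamma$ of $y$.

To see this, take $B(y',\gamma)$, where $y'$ lies at distance $a$ from $i$ on a shortest path to $y$.

A single oscillator can be pulled back, but a large enough group cannot. For an oscillator $z$, let the *supported level* $h_z(k)$ be the largest $\ell$ such that some $B(y,1/2)$ with $d(y,z)\le1/2$ has $K+1$ members with $x_j(k)\ge\ell$.

**Lemma 3.** *In a regular round $k$, any $K+1$ members of $B(y,1/2)$ with $x_j(k)\ge\ell$ also have $x_j(k+1)\ge\ell$. Hence $h_z(k+1)\ge h_z(k)$. Moreover, $L_i\le h_z(k)$ whenever $d(i,z)\le1$.*

*Proof:* The $K+1$ members are mutual neighbors, so the first claim follows from (F3) and (3). For the last claim, let $y$ be a midpoint of $i$ and $z$. The set $B(y,1/2)$ contains at least $K+f+1$ neighbors of $i$. By (F2), at least $K+1$ of them have $x_j\ge L_i$. ∎

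The next two lemmas compare $x$ with cones from above and from below.

**Lemma 4.** *Fix an oscillator $z$ and $1\le s\le n$, and let $U(k)=\max_i\{x_i(k)-b_sd(i,z)\}$. In a regular round,*
$$U(k+1)\le\max\{U(k),\,h_z(k)+b\}+\eta, \tag{5}$$
$$U(k+1)\le U(k)+b+\eta. \tag{6}$$

*Proof:* Inequality (6) follows from (4). For (5), we bound each term of (3). The first is at most $x_i(k)\le U(k)+b_sd(i,z)$. A rung $s'>s$ is at most $H_i-b_s$, which obeys the same bound by (F1).

A rung $s'\le s$ is at most $L_i+\theta b_s$. If $d(i,z)\le1$, this is at most $h_z(k)+b$ by Lemma 3. Otherwise (F4) gives $f+1$ neighbors within $d(i,z)-\theta$ of $z$. Then (F2) gives $L_i+\theta b_s\le U(k)+b_sd(i,z)$. ∎

**Lemma 5.** *Choose $(X,\psi,p,\mu)$ in one of two ways:*

a) *$X\subseteq B(y,1/2)$ with $|X|\ge f+1$; $\psi=0$ on $X$ and $\psi(i)=d(i,y)+1/4$ elsewhere; $p=16b$; $\mu=2b$.*

b) *$X=B(y,1)$; $\psi(i)=d(i,y)$; $p=(b_{s-1}+2u)/\theta$ for some $1\le s\le n$; $\mu=u$.*

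*Let $F(m)=\min_i\{x_i(m)+p\psi(i)\}$. Suppose that rounds $k,\dots,k'-1$ are regular and that $x_i(m)\ge\ell$ for $i\in X$ and $k\le m\le k'$. Then*
$$F(k')\ge\min\{\ell,\ F(k)+\mu(k'-k)\}.$$

*Proof:* Put $\beta=1/4$ and $s=n+1$ in case a), and $\beta=\theta$ in case b). In both cases
$$\beta p\ge b_{s-1}+u+\mu,\qquad c_s\ge p+u+\mu .$$
Let $i\notin X$. All its neighbors have $\psi\le\psi(i)+1$, and $f+1$ of them have $\psi\le\psi(i)-\beta$. The latter are the members of $X$ in case a) with $d(i,y)\le1/2$, and are given by (F4) otherwise. By (F1) and (F2),
$$H_i\ge F(m)-p\psi(i)+\beta p-u,\qquad L_i\ge F(m)-p\psi(i)-p-u .$$
Rung $s$ of (3) now gives $x_i(m+1)+p\psi(i)\ge F(m)+\mu$. On $X$ this quantity is at least $\ell$. So $F(m+1)\ge\min\{\ell,F(m)+\mu\}$, and the claim follows by iteration. ∎

## IV. SYNCHRONIZATION UNDER STEALTHY BYZANTINE ATTACKS

For $0\le s\le n$, define
$$\Phi_s(k)=\max_{i,j}\{x_i(k)-x_j(k)-b_sd(i,j)\}.$$
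Thus $\Phi_0$ is the spread of the firing times over the whole network. The key estimate says that $\Phi_s$ inherits only a fraction $\eta/u$ of $\Phi_{s-1}$.

**Lemma 6.** *Let $1\le s\le n$ and $S,Y>0$. Put $R=\lceil S/(2b)\rceil$, $\tau=\lceil Y/u\rceil$ and $Q=2R+\tau+1$. Suppose that the $Q$ rounds before round $k$ are regular and satisfy $\Phi_n\le S$ and $\Phi_{s-1}\le Y$. Then*
$$\Phi_s(k)\le66b+S/2+\eta Q .$$

*Proof:* Put $k_0=k-Q$, $k_1=k_0+R+1$ and $k_2=k_1+R=k-\tau$.

*Part I (A group that stays ahead lifts its surroundings).* Let $k_0\le m$ and $m+R\le m'\le k$. Suppose that $f+1$ members of $B(y,1/2)$ have $x\ge\ell$ in rounds $m,\dots,m'$. In Lemma 5a), the bound $\Phi_n(m)\le S$ gives $F(m)\ge\ell-S$. Hence $F(m')\ge\ell$, so for all $j$,
$$x_j(m')\ge\ell-16b\,d(j,y)-4b. \tag{7}$$
By Lemma 3, this applies to the group that defines $h_z(m)$. For all $j$ and $z$ we obtain
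$$x_j(m')\ge h_z(m)-16b\,d(j,z)-12b. \tag{8}$$

*Part II (No oscillator is far above the supported levels).* We claim that for every $i$ there is $z$ with $d(i,z)\le1$ and
$$h_z(k_1)\ge x_i(k_1)-21b-\eta(R+1). \tag{9}$$
Say that $j$ *climbs* in round $m$ if a rung attains the maximum in (3). In that case $x_j(m+1)\le h_j(m)+20b+\eta$ by Lemma 3. Otherwise $x_j(m+1)\le\min\{x_j(m),G_j+u\}+\eta$.

If $i$ climbs in round $k_1-1$, take $z=i$. If not, (F3) gives $\kappa f+1$ neighbors of $i$ with
$$x_j(k_1-1)\ge\ell:=x_i(k_1)-u-\eta .$$
By the definition of $\kappa$, a set $X$ of $f+1$ of them lies in one $B(y,1/2)$. There are two scenarios.

- Some $z\in X$ climbs in one of the $R$ rounds $k_0,\dots,k_1-2$. Counting from its last climb in this range gives $\ell\le x_z(k_1-1)\le h_z(k_1)+20b+\eta R$.
- No member of $X$ climbs in these rounds. Then $x\ge\ell-\eta R$ on $X$ in rounds $k_0,\dots,k_1-1$. By (7), all of $B(y,1/2)$ has $x\ge\ell-\eta R-12b$ in round $k_1-1$. So $h_z(k_1)\ge\ell-\eta R-12b$ for any $z\in X$.

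Since $u\le b$, both scenarios give (9).

*Part III (Every oscillator catches up with the past).* Put $E=65b+\eta(R+1)$ and fix $i$. By (8) and (9), all members of $B(i,1)$ have $x\ge\ell':=x_i(k_1)-E$ in rounds $k_2,\dots,k$.

Apply Lemma 5b) with center $i$, noting that $b_{s-1}\le p\le b_s$. We have $F(k_2)\ge x_i(k_2)-Y\ge\ell'-Y$, and hence $F(k)\ge\ell'$. Therefore
$$x_i(k_1)-b_sd(i,j)\le x_j(k)+E\qquad\text{for all }i,j. \tag{10}$$

*Part IV (The leaders gain little in the meantime).* Fix $j$, and let $U$ be as in Lemma 4 with center $j$. By (10), $U(k_1)\le x_j(k)+E$. By (8), $h_j(k-R)\le x_j(k)+12b$. Apply (5) for the $\tau$ rounds from $k_1$ to $k-R$. Since $h_j$ is non-decreasing,
$$U(k-R)\le x_j(k)+E+\eta\tau .$$
Now apply (6) for the last $R$ rounds and use $bR\le S/2+b$. This gives $U(k)-x_j(k)\le66b+S/2+\eta Q$. The maximum of the left side over $j$ is $\Phi_s(k)$. ∎

We can now state the synchronization condition.

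**Theorem 1.** *Consider a $(\gamma,f)$-dense network of diameter at most $D$ under Mechanism 1. Let $\varepsilon\in(0,1/8]$, $\Lambda$ and $n$ satisfy*
$$2\le\Lambda\le\frac{\varepsilon u}{4\rho T},\qquad\Lambda^n\ge D .$$
*Let $\delta$ be the spread of the first firing times, put $S_0=\max\{264b,\ \delta/(1-\varepsilon)\}$, and assume*
$$S_0+3b+\Delta<T/2. \tag{11}$$
*Then, for all clocks, delays and attacks allowed in Sec. II, and all legitimate $i,j$:*

1. *$|t_i(k)-t_j(k)|\le S_0+b\,d(i,j)$ for every $k$.*
2. *$|t_i(k)-t_j(k)|\le264b+b\,d(i,j)$ for $k\ge16\Lambda^nS_0/u$. In particular, the neighbor error is then at most $265b$.*
3. *$\limsup_k|t_i(k)-t_j(k)|\le17uD+208b$.*
4. *$\min_lt_l(0)+kT\le t_i(k)\le\max_lt_l(0)+k(1+2\rho)T$ for every $k$.*

*Proof:* The assumptions give $\eta\le u/32$. For $S\ge264b$, put $Y_s=\Lambda^{n-s}S$. Call a round *$S$-bounded* if $\Phi_s\le Y_s$ for $1\le s\le n$. Such a round also has $\Phi_0\le bD+S\le Y_0$.

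Let $Q_s$ be the number $Q$ of Lemma 6 for $Y=Y_{s-1}$. Then
$$Q_s\le\frac Sb+\frac{Y_{s-1}}u+4\le\frac{2Y_{s-1}}u,\qquad\eta Q_s\le\varepsilon Y_s .$$
So if the $Q_s$ rounds before $k$ are regular and $S$-bounded, then
$$\Phi_s(k)\le S/4+S/2+Y_s/8\le\tfrac78Y_s. \tag{12}$$

Take $S=S_0$ and suppose that all rounds before $k$ are $S_0$-bounded. They are regular by (11) and Lemma 1 with $W=S_0+2b$. If $k\ge Q_s$, then (12) applies. If $k<Q_s$, then (4) gives
$$\Phi_s(k)\le\Phi_0(k)\le\delta+\eta Q_s\le(1-\varepsilon)S_0+\varepsilon Y_s\le Y_s .$$
By induction, all rounds are $S_0$-bounded and regular. This proves 1), and (4) then proves 4).

If all rounds from some point on are $S$-bounded, then by (12) they are $\max\{7S/8,264b\}$-bounded after at most $2\Lambda^nS/u$ further rounds. Summing this geometric series proves 2).

Finally, take any $Y>\limsup_k\Phi_0(k)$. Lemma 6 with $s=1$ and $S=264b$ gives $\Phi_1\le201b+Y/32$ in all late rounds. Since $b_1\le16u$, we have $\Phi_0\le16uD+\Phi_1$. Letting $Y$ decrease to $\limsup_k\Phi_0(k)$ proves 3). ∎

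*Remark 2:* As $\varepsilon$, $b/T$ and $\Delta/T$ tend to zero, (11) approaches the half-circle condition of [2]. Statement 4) is the counterpart of the period invariance proved there: attackers and delays together cannot move the long-run period outside $[T,(1+2\rho)T]$.

## V. A STEALTHY ATTACK AGAINST GENERAL MECHANISMS

In this section a *mechanism* is any rule, the same at all oscillators, that decides when to fire. Its inputs are the local time since switch-on, the local arrival times so far, and a private random seed. Seeds are independent and identically distributed. The rule may have unlimited memory and may know the network and all parameters, but not the oscillator's own position.

On every input, the rule must fire first by local time $2T$, and then at local intervals in $[T/2,2T]$. A refractory time and a timeout enforce this for any rule. Mechanism 1, with its first firing at local time $T$, is of this kind.

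The *ring* is a circle of circumference $2D$, with $D$ an integer and with oscillators at spacing $1/r$. Each has $2r$ neighbors, and all are switched on at time $0$. Positions are written $y\in[-D,D]$. Put
$$f=\lfloor\gamma r/2\rfloor,\qquad\alpha=\gamma/60,\qquad w=\alpha u/4,\qquad\chi=\alpha w/T .$$
Define $a_0=0$, $v_j=a_{j-1}+u/4$ and $a_j=(1+\alpha)v_j$, so that
$$a_n=\frac u4\sum_{j=1}^n(1+\gamma/60)^j. \tag{13}$$
Throughout this section we fix $n\ge1$ and $t_0\ge0$, and assume
$$9\rho T\le u,\qquad4a_n\le\Delta\le T/4,\qquad D\ge2(2/\rho)^n,\qquad\chi r\ge1. \tag{14}$$
These imply $u\le\Delta$. The ring is $(\gamma,f)$-dense, because $\lfloor2\gamma r\rfloor\ge f+1$ and $r\ge4f+3$.

The attack makes all oscillators in a shrinking region hear one and the same pulse sequence. They then cannot react to the growing differences between their clocks.

### A. Clocks and Delays

Let
$$\ell_j=(2/\rho)^{n-j},\qquad I_j=[D/2-\ell_j,\,D/2+\ell_j],$$
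$$\sigma_0=t_0,\qquad\sigma_j=\sigma_{j-1}+\frac{\Delta\ell_j}{2\rho},\qquad\sigma_*=\sigma_n+4T .$$
*Stage $j$* is the local-time interval $(\sigma_{j-1},\sigma_j]$. Times up to $\sigma_0$ are assigned to stage $1$, and times in $(\sigma_n,\sigma_*]$ to stage $n$.

Define a slope $g(z,\sigma)$ that is zero for $\sigma\le\sigma_0$. During $(\sigma_{j-1},\sigma_j]$ it grows linearly from $a_{j-1}$ to $a_j$ on $I_j$. At other places and times it does not change. The clock at position $y$ reads $\sigma$ at real time
$$\sigma+X(y,\sigma),\qquad X(y,\sigma)=\int_0^{|y|}g(z,\sigma)\,dz .$$
These clocks are admissible, since $0\le\partial_\sigma X\le4\rho a_n/\Delta\le\rho$. The values of $X$ at two neighbors differ by at most $\Delta/4$.

Every oscillator is *shielded* at local times $\sigma\le\sigma_0$. At a later time $\sigma\le\sigma_*$ of stage $j$, the oscillator at $y$ is shielded if
$$|y-D/2|\le A(\sigma):=\ell_{j-1}-1-2(\sigma-\sigma_{j-1})/\Delta .$$
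Since $A(\sigma_j)=\ell_j/\rho-1\ge\ell_j-1$, the function $A(\sigma)+2\sigma/\Delta$ is non-increasing. Also $A(\sigma_*)=1/\rho-1-8T/\Delta\ge1$. Hence:

- **(S1)** An oscillator shielded at $\sigma$ is shielded at all earlier times, and its neighbors are shielded at $\sigma-\Delta/2$.
- **(S2)** All oscillators in $I_n$ are shielded at $\sigma_*$.

*Slot $m$* is the local interval $((m-1)w,mw]$, and $j(m)$ is the stage of $mw$. Let $O_j$ be the set of integers from $\lceil(\Delta+u/2-a_j)/w\rceil$ to $\lceil(\Delta+u/2+a_j)/w\rceil$, and let $\mu_j=rw/v_j+1$. Every $o\in O_j$ satisfies $\Delta/2\le ow\le2\Delta$. Since $w/v_j\le\alpha$ and $v_j/(rw)\le\alpha$,
$$\mu_j|O_j|\le\Big(\frac{rw}{v_j}+1\Big)\Big(\frac{2a_j}w+2\Big)\le2r(1+\alpha)(1+2\alpha)\le2r+8\alpha r. \tag{15}$$

**Lemma 7.** *Let $y$ be shielded at $mw$, and put $j=j(m)$. Each neighbor $y+l/r$ can be assigned an offset $o(y,l,m)\in O_j$, with each offset used at most $\mu_j$ times, so that the following holds. Delivering a pulse sent by that neighbor in its slot $m$ at local time $(m+o(y,l,m))w$ of $y$ takes a delay in $[\Delta,\Delta+u]$.*

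*Proof:* For $|l|\le r$, let $Z_l=X(y+l/r,mw)-X(y,mw)$. Either $X(\cdot,mw)=0$ and $j=1$, or the neighborhood of $y$ lies in $I_{j-1}$. In both cases the increments $Z_l-Z_{l-1}$ lie in $[a_{j-1}/r,\,a_j/r]$.

Raise every increment below $v_j/r$ to $v_j/r$, and call the resulting sequence $Z'_l$, with $Z'_0=0$. Then $|Z'_l-Z_l|\le u/4$ and $|Z'_l|\le a_j$. Set
$$o(y,l,m)=\lceil(\Delta+u/2+Z'_l)/w\rceil\in O_j .$$
The $Z'_l$ are at least $v_j/r$ apart, so each offset is used at most $\mu_j$ times.

The real delay is a sum of three terms. The first is $ow-Z_l\in[\Delta+u/4,\ \Delta+3u/4+w]$. The second is the real time from the firing to the end of its slot, which lies in $[0,2w]$. The third is the growth of $X(y,\cdot)$ over $o$ slots, which lies in $[0,2\rho\Delta]$. By (14), $3w+2\rho\Delta\le u/4$. ∎

Use these delays whenever Lemma 7 applies, and the delay $\Delta$ otherwise. In the latter case, a pulse of slot $m$ arrives after the receiver's local time $mw$, because $\Delta>\Delta/4+2w$. By (S1), the receiver is then no longer shielded. The clocks and delays are now fixed, independently of the mechanism.

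### B. Attack Pulses

Put $\zeta=\chi r\ge1$. We define a deterministic *script* $V_0,V_1,\dots$. To hear the script means to receive exactly $V_m$ pulses at each local time $mw$, and nothing else. Let $\pi_m$ be the probability that an oscillator hearing the script fires in slot $m$, and set
$$\lambda_m=\sum_{m'<m}\pi_{m'}\,\mu_{j(m')}\,\mathbf 1\{m-m'\in O_{j(m')}\},\qquad V_m=\lceil\lambda_m+\zeta\rceil .$$
This recursion is well defined, since $\pi_m$ depends only on $V_0,\dots,V_m$.

In the *ideal experiment*, every oscillator hears the script and uses its own seed. The sets of local firing times are then independent and identically distributed.

In the real network, the attackers add pulses so that each oscillator shielded at $mw$ receives exactly $V_m$ pulses at that instant. They give up on a receiver if this is impossible or would exceed the budget $f$. They need to know only firings that took place more than $\Delta$ seconds earlier.

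**Lemma 8.** *Except with probability at most*
$$4rD(1+\sigma_*/w)\,e^{-\chi^2r}, \tag{16}$$
*every oscillator hears the script for as long as it is shielded. For a deterministic mechanism there is no exception.*

*Proof:* Work first in the ideal experiment. For $y$ shielded at $mw$, let $C(y,m)$ be the number of firings of its neighbors that Lemma 7 schedules for arrival at $mw$. The slots involved span at most $3\Delta/2+w<T/2$, so each neighbor contributes at most one firing. Thus $C(y,m)$ is a sum of $2r$ independent indicators, and
$$\mathbb E\,C(y,m)=\sum_{m'<m}\pi_{m'}\,\big|\{l:o(y,l,m')=m-m'\}\big|\le\lambda_m. \tag{17}$$
The inequality in (17) holds term by term.

Let $\mathcal G$ be the event that $|C-\mathbb EC|\le\zeta$ for all these pairs $(y,m)$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-\zeta^2/r}$. So $\mathcal G$ fails with probability at most (16), and it never fails for a deterministic mechanism. On $\mathcal G$,
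$$0\le V_m-C(y,m)\le\lambda_m-\mathbb E\,C(y,m)+3\zeta .$$

Sum this over the shielded instants $mw$ in an interval of length $T$. There are at most $2T/w$ of them, so the terms $3\zeta$ add up to at most $6\alpha r$.

By (15) and (17), a sending slot $m'$ contributes at most $8\alpha r\,\pi_{m'}$ to the sum of $\lambda_m-\mathbb EC$. The contributing slots span at most $T+3\Delta/2+w<3T/2$. They hold at most three firings of any oscillator, so their $\pi_{m'}$ sum to at most $3$.

The total number of added pulses is therefore at most $30\alpha r=\gamma r/2$. Being an integer, it is at most $f$.

Now run the real network with the same seeds, assume $\mathcal G$, and use induction on $m$. Let $y$ be shielded at $mw$. A legitimate pulse arriving then was sent in a slot $m'$ with $m'w\le mw-\Delta/2$. By (S1) and induction, all neighbors have heard the script through those slots and have fired as in the ideal experiment. So exactly $C(y,m)$ legitimate pulses arrive, and the attackers can add $V_m-C(y,m)$ more within their budget. ∎

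**Theorem 2.** *Assume (14), and consider any mechanism of this section on the ring with $f=\lfloor\gamma r/2\rfloor$. There are admissible clocks and delays, and an attack that addresses receivers individually, such that the following holds.*

1. *If the mechanism is deterministic, some firing after time $t_0$ has neighbor error at least $a_n$.*
2. *If it is randomized, the same holds with probability at least $1/3$, provided that $r\ge C_0\chi^{-2}\ln\big((D+t_0/T)/\chi\big)$, where $C_0$ is an absolute constant.*

*Proof:* Choose oscillators at $y$ and $y+1$ in $I_n$. Let $P_1$ and $P_2$ be their sets of local firing times in the ideal experiment. Let $\mathcal E_{12}$ be the event that every $\sigma\in P_1\cap[\sigma_n+T,\sigma_*]$ has a point of $P_2$ in $(\sigma-2a_n,\sigma)$. Define $\mathcal E_{21}$ with the roles exchanged. The two events have the same probability.

They are also disjoint. There is a point $\sigma\in P_1\cap[\sigma_n+2T,\sigma_*]$. Applying $\mathcal E_{12}$ and then $\mathcal E_{21}$ would give a point of $P_1$ in $(\sigma-4a_n,\sigma)$, although $4a_n<T/2$. Hence $\mathcal E_{12}$ fails with probability at least $1/2$, and it always fails for a deterministic mechanism.

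After $\sigma_n$, the clock at $y+1$ reaches each reading exactly $a_n$ seconds later than the clock at $y$. Its local interval $(\sigma-2a_n,\sigma)$ is therefore the real interval of radius $a_n$ around the instant at which $y$ reads $\sigma$. By (S2), whenever the conclusion of Lemma 8 holds and $\mathcal E_{12}$ fails, some firing of $y$ has neighbor error at least $a_n$.

Finally, $\sigma_*\le t_0+2DT$ and $w\ge\chi T$. So (16) is at most $1/6$ under the stated condition on $r$, for a suitable $C_0$. ∎

*Remark 3:* The pulses aimed at one receiver can be dealt out in turn to $f$ attackers. Each then addresses that receiver at intervals longer than $T$, well within the stealth limit of [2]. Since $t_0$ is arbitrary, no initialization phase protects a deterministic mechanism. Against a randomized one, the attack can be postponed for a time exponential in the degree.

## VI. OPTIMAL PRECISION AND COMPARISON WITH EXISTING RESULTS

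Fix $\gamma$, an integer $D$, and the timing parameters. Call $S$ *achievable* if, for every $f$ and every $(\gamma,f)$-dense network of diameter at most $D$, some deterministic mechanism of Sec. V keeps every neighbor error at most $S$ in all executions from a simultaneous start. Let $S_{\rm opt}$ be the infimum of the achievable values. Write
$$\nu=\frac{\ln D}{\ln(1/\rho)},\qquad\Gamma(x)=\frac{e^{\gamma x}-1}\gamma .$$

**Corollary 1.** *If $u\ge32\sqrt\rho\,T$, $\nu\ge2$ and $180\,u\,\Gamma(18\nu)\le\Delta\le T/4$, then*
$$15\,u\,\Gamma(\nu/244)\ \le\ S_{\rm opt}\ \le\ 180\,u\,\Gamma(18\nu).$$

*Proof:* The assumptions give $u\le T$ and hence $\sqrt\rho\le1/32$. For the upper bound, take $\varepsilon=1/8$, $\Lambda=\rho^{-1/2}$, $n=\lceil2\nu\rceil$ and $\delta=0$ in Theorem 1. Since $\theta^{-2}\le e^{6\gamma}$ and $n+1\le3\nu$,
$$b\le4u\int_0^{3\nu}e^{6\gamma x}dx=\tfrac23u\,\Gamma(18\nu).$$
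So $267b<\Delta$, condition (11) holds, and statement 1) bounds every neighbor error by $265b$.

For the lower bound, take $n'=\lfloor\nu/2\rfloor\ge\nu/4$ stages and $r\ge1/\chi$ in Theorem 2. We have $2(2/\rho)^{n'}\le\rho^{-2n'}\le D$. Comparing (13) with (1) gives $a_{n'}\le b\le\Delta/4$. So (14) holds. Since $\ln(1+\gamma/60)\ge\gamma/61$, formula (13) gives $a_{n'}\ge15u\,\Gamma(n'/61)$. ∎

For $\gamma\nu\le1$ the optimum is $\Theta(u\nu)$. For fixed $\gamma$ it is $uD^{\Theta(1/\log(1/\rho))}$. For any $\gamma$ and $\nu\ge2$, the hypotheses can be met by taking $\Delta/u$ large and then $\rho$ small.

*Remark 4:* The loss is caused by the attackers. Without them, the same ring is $(1/(2r),0)$-dense. The upper bound then gives a neighbor error $O(u\nu)$ whenever $r\ge\nu$, still with anonymous pulses.

Table 1 places these results beside earlier ones.

**Table 1. Dependence of the neighbor error on the diameter**

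| | Senders identified | Byzantine attackers | Networks | Neighbor error |
|---|---|---|---|---|
| [9] | Yes | No | Connected | Logarithmic, optimal |
| [10] | Yes | Yes | Known clique structure | Logarithmic |
| Corollary 1, fixed $\gamma$ | No | Yes | $(\gamma,f)$-dense | $uD^{\Theta(1/\log(1/\rho))}$, under its hypotheses |

## VII. CONCLUSIONS

Anonymous pulses can keep a locally dense multi-hop network synchronized against a constant fraction of stealthy attackers, despite uncertain delays and drift. In the regime of Corollary 1, the price is a neighbor error that grows as a small power of the diameter, and neither memory nor private randomness avoids it.

The constants are conservative, and the power law appears only at very large diameters. The upper bound needs geometric density and an initial spread below a half circle, so it does not cover every graph treated in [2]. The lower bound needs attackers that address receivers individually, and it stops at errors of order $\Delta$. We do not know whether it persists for attackers restricted to full-range broadcasts, or for errors above the latency.
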